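# A BERNSTEIN THEOREM FOR M-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ is $M$-convex if $f-m$ is quasiconvex for every $m$ in a set $M\subset X^*$, and $M$-concave if $-f$ is $M$-convex. Let $X$ be a real normed space of dimension at least two. We prove that all real functions on $X$ with both properties are affine if and only if $M$ is not a non-dense subset of a line. Thus three noncollinear functionals suffice, and no continuity is needed. The result follows from a half-space theorem for ordered pairs of functions. For continuous functions on $X$, we also determine exactly which prescribed quasiconvex and quasiconcave perturbations force the graph to be a cylinder over a curve. On open convex subsets of $\mathbb R^d$, three noncollinear perturbations of each kind imply local $C^{1,\alpha}$ regularity, and no exponent $\alpha$ works for all choices of the perturbations.

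**MSC 2020.** 52A41, 26B25, 35B53.

**Keywords.** $M$-convexity, quasiconvex function, Bernstein theorem, half-space theorem, Hölder continuous gradient.

## 1. INTRODUCTION

By a theorem of Crouzeix [6], a function is convex exactly when all its linear perturbations are quasiconvex. Apetrii [1], [2] kept only the perturbations from a given set $M$ and defined in this way the $M$-convex and the $M$-concave functions. A function which is convex and concave is affine. We ask *for which sets $M$ this remains true of $M$-convexity and $M$-concavity.*

Throughout, $X$ is a real normed space with $\dim X\ge2$, and $M,N$ are nonempty subsets of its dual $X^*$. Functions are real-valued unless stated otherwise, and affine functions are not assumed continuous.

A function $f$ on a convex set is *quasiconvex* if all the sets $\{f\le c\}$ are convex, and *quasiconcave* if $-f$ is quasiconvex. We write

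$$\mathcal C(M)=\{f\mid f-m\text{ is quasiconvex for every }m\in M\},$$

$$\mathcal C^-(N)=\{f\mid f-n\text{ is quasiconcave for every }n\in N\}.$$

The $M$-convex functions form $\mathcal C(M)$, and the $M$-concave functions form $\mathcal C^-(-M)$. Both classes are closed under pointwise limits. Subtracting $p\in X^*$ from $f$ changes the pair $(M,N)$ into $(M-p,N-p)$, and replacing $f$ by $-f$ changes it into $(-N,-M)$.

No bounded set $M$ makes all $M$-convex functions convex, or even continuous (compare [2, Example 5]). The case of balls is studied in [11] and [3]. The radial continuity theorem [2, Theorem 20] requires $M$ to be unbounded in every direction. When perturbations of both kinds are present, a few points are enough:

- If neither $M$ nor $N$ is collinear, $f\in\mathcal C(M)$, $g\in\mathcal C^-(N)$ and $f\le g$ on $X$, then $f$ and $g$ are affine (Theorem 10).
- A continuous $f\in\mathcal C(M)\cap\mathcal C^-(N)$ on $X$ is the sum of a linear functional and a function of one linear functional, except for one explicit family of pairs $(M,N)$ (Theorem 16). Four points in $M\cup N$, no three of them collinear, always suffice.
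- If neither set is collinear, every $f\in\mathcal C(M)\cap\mathcal C^-(N)$ on an open convex subset of $\mathbb R^d$ is locally $C^{1,\alpha}$ (Theorem 22).

Two earlier results are closest to these. The first is the classical case $M=N=\{0\}$: a continuous quasiconvex and quasiconcave function on $\mathbb R^d$ is a monotone function of a linear one (see [14]). The second is Simon's Bernstein theorem [13], by which an entire $C^2$ graph in $\mathbb R^3$ with quasiconformal Gauss map is a plane. It yields the special case $f=g\in C^2(\mathbb R^2)$ of Theorem 10, since the hypotheses then make the Gauss map quasiconformal. Our method is different. It also applies to nonsmooth functions, to two distinct functions, and to configurations which give no pointwise quasiconformality. The name of Theorem 10 refers to its analogy with the strong half-space theorem for minimal surfaces [8].

We recall the following form of Crouzeix's theorem.

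**Theorem 1** ([9]). *Let $D\subset X$ be open and convex, and let $0\ne\xi\in X^*$. If $f:D\to\mathbb R$ and $f+t\xi$ is quasiconvex for every $t\in\mathbb R$, then $f$ is convex.*

Consequently, if $M$ is a dense subset of a line, every $M$-convex function on $D$ is convex, and $M$ may be replaced by any subset of $X^*$.

**Definition 2.** *A nonempty subset of $X^*$ is* thin *if it is contained in a line and is not dense in that line.*

**Example 3.** Let $N$ be thin. Choose $p_1\ne p_2$ on its line so that the open segment between them misses $N$. The function $f=\max\{p_1,p_2\}$ is convex, and for $n\in N$ the difference $f-n$ is a monotone function of $p_1-p_2$. Thus $f\in\mathcal C(M)\cap\mathcal C^-(N)$ for every $M$, although $f$ is not differentiable. If $M$ is thin, a minimum of two functionals serves the same purpose. □

Our global arguments take place in planes. Given a finite set $P\subset X^*$, call a two-dimensional subspace *generic* if restriction to it is injective on $P$ and takes noncollinear triples of $P$ to noncollinear triples.

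**Lemma 4.** *Every finite-dimensional subspace of $X$ lies in a finite-dimensional subspace $Y$ with two properties. The pairs spanning generic planes are dense in $Y^2$, and $Y$ has a basis in which any two vectors span a generic plane.*

*Proof.* Independent vectors $u,v$ span a generic plane as soon as finitely many nonzero polynomials, of the forms $a(u)$ and $a(u)b(v)-a(v)b(u)$ with $a,b\in P-P$, do not vanish. Take $Y$ of dimension at least two and so large that none of them vanishes identically on $Y^2$. The complement of the zero sets of finitely many nonzero polynomials is dense. Apply this in $Y^2$ and in $Y^{\dim Y}$. □

We call $v$ an *axis* of $f$ if there is $a\in\mathbb R$ such that $f(x+tv)=f(x)+ta$ for all $x$ and $t$. The axes form a linear subspace, which is the whole space exactly when $f$ is affine.

## 2. A HALF-SPACE THEOREM FOR M-CONVEX FUNCTIONS

In the statements preceding Theorem 10 we assume that $\dim X=2$. For $f:X\to\mathbb R$, $c\in\mathbb R$ and $\nu\in X^*$, put

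$$W_c=\{f>c\},\qquad \sigma(c,\nu)=\sup_{x\in W_c}\nu(x)\in[-\infty,+\infty].$$

The function $\sigma$ is nonincreasing in $c$ and positively homogeneous in $\nu$. Convexity of a function with infinite values means convexity of its epigraph.

The first lemma turns quasiconvexity into ordinary convexity. It is related in spirit to the partial conjugation of saddle functions [12, Section 33] and to the duality of convex-concave sets [10].

**Lemma 5.** *If $f-m$ is quasiconvex and $m,\nu$ are linearly independent, then*

$$F(c,t)=\sigma(c,\nu+tm)-ct$$

*is convex on $\mathbb R^2$.*

*Proof.* Let $F(c_i,t_i)<r_i$ for $i=0,1$, and let $(c,t,r)$ be a convex combination of the triples $(c_i,t_i,r_i)$. It suffices to show that $F(c,t)\le r$.

Take any $x$ with

$$\gamma:=\nu(x)+tm(x)-ct-r\ge0,$$

and put $s=m(x)-c$. Define $x_0,x_1$ by

$$m(x_i)=c_i+s,\qquad \nu(x_i)=r_i-t_is+\gamma .$$

Then $x$ is the corresponding convex combination of $x_0,x_1$. Moreover,

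$$(\nu+t_im)(x_i)-c_it_i=r_i+\gamma>F(c_i,t_i).$$

Hence $x_i\notin W_{c_i}$, that is, $(f-m)(x_i)\le-s$. Quasiconvexity gives $(f-m)(x)\le-s$, so $x\notin W_c$. This proves $F(c,t)\le r$. □

**Lemma 6.** *Let $M$ be finite, let $f\in\mathcal C(M)$, and let $\nu$ be linearly independent of each $m\in M$. Let $J\subset\mathbb R$ be an open half-line. Suppose that, for every $\nu'$ near $\nu$, the function $\sigma(\cdot,\nu')$ is finite on $J$ and is $O(|c|)$ at infinity in $J$. Then there is $w\in X$ such that*

$$m(w)=1\ \text{ for every }m\in M,\qquad \lim_{c\in J,\ |c|\to\infty}\frac{\sigma(c,\nu)}c=\nu(w).$$

*Proof.* For $\nu'$ near $\nu$, Lemma 5 shows that $\sigma(\cdot,\nu')$ is convex. Thus $\tau(\nu')=\lim\sigma(c,\nu')/c$ exists and is finite.

Fix $m\in M$. The function $F$ of Lemma 5 is finite and convex on some set $J\times(-\delta,\delta)$. Its strict epigraph over this set is open and convex, so it has the same recession directions at all its points [12, Section 8]. The asymptotic slope $\tau(\nu+tm)-t$ of $F(\cdot,t)$ is therefore independent of $t$. By homogeneity,

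$$\tau(s\nu+tm)=s\tau(\nu)+t\qquad\text{for }(s,t)\text{ near }(1,0).$$

So $\tau$ agrees near $\nu$ with a linear form $\nu'\mapsto\nu'(w)$, and $m(w)=1$. The values of $\tau$ near $\nu$ determine $w$. Hence $w$ is the same for all $m\in M$. □

A *wedge* is a set $\{\nu_1\le r_1,\ \nu_2\le r_2\}$ with $\nu_1,\nu_2$ linearly independent.

**Proposition 7.** *Let $f\in\mathcal C(M)$. If some $W_{c_0}$ is nonempty and lies in a wedge, then $f$ is unbounded above, and there is $w\in X$ with $m(w)=1$ for every $m\in M$.*

*Proof.* The convex hull of the complement of a wedge is $X$. Thus $\{f\le c_0\}$ is not convex, and $0\notin M$. A linear system in two unknowns is solvable if all its finite subsystems are, so we may assume that $M$ is finite.

Choose $\nu$ in the open cone generated by $\nu_1,\nu_2$, independent of each $m\in M$. Then $\sigma(c_0,\cdot)$ is finite near $\nu$.

Suppose that $W_{c_1}=\emptyset$ for some $c_1>c_0$. Then $\sigma(c_1,\nu)=-\infty$, and Lemma 5 gives $\sigma(c,\nu)=-\infty$ for $c_0<c<c_1$. This makes $W_{c_0}=\bigcup_{c>c_0}W_c$ empty, a contradiction. Thus $f$ is unbounded above.

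For $\nu'$ near $\nu$, the function $\sigma(\cdot,\nu')$ is now finite, convex and nonincreasing on $(c_0,\infty)$. It is therefore $O(c)$, and Lemma 6 applies. □

We denote by $g_*$ the lower semicontinuous hull of a function $g$. It satisfies

$$\{g_*>c\}=\bigcup_{c'>c}\operatorname{int}\{g>c'\},\qquad \{g_*\le c\}=\bigcap_{c'>c}\overline{\{g<c'\}}.\tag{1}$$

**Lemma 8.** *Let $g:X\to\mathbb R$ be quasiconcave. If no nonempty set $\{g>c\}$ lies in a wedge, then $g_*$ is real-valued and is constant on all lines of some fixed direction.*

*Proof.* A quasiconcave function is bounded below on every triangle, so $g_*$ is real-valued. The closure of a nonempty set $\{g>c\}$ is either $X$ or an intersection of half-planes with parallel boundaries. These closures are nested, so they are all invariant under translations along one line. Their interiors are the sets $\operatorname{int}\{g>c\}$, and (1) gives the conclusion. □

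**Lemma 9.** *Let $M$ be noncollinear. If $f\in\mathcal C(M)$ has an affine majorant $\ell$, then $f-\ell$ is constant.*

*Proof.* We may assume that $\ell=0$. Choose linearly independent $m_1,m_2\in M$. If $m_i(v)>0$, then $(f-m_i)(x+tv)\to-\infty$ as $t\to+\infty$. Quasiconvexity therefore gives

$$f(x+v)\le f(x)+m_i(v).$$

For any $\varepsilon>0$, every vector $v$ can be written as $v_1+v_2$ with $m_1(v_1)=m_2(v_2)=\varepsilon$. Hence $f(x+v)\le f(x)+2\varepsilon$ for all $x,v,\varepsilon$, and $f$ is constant. □

We return to an arbitrary space $X$ with $\dim X\ge 2$.

**Theorem 10.** *The following statements are equivalent:*

(i) *neither $M$ nor $N$ is thin;*

(ii) *whenever $f,g:X\to\mathbb R$ satisfy $f\in\mathcal C(M)$, $g\in\mathcal C^-(N)$ and $f\le g$, the function $f$ is affine and $g-f$ is constant.*

*Proof.* Example 3 shows that (ii) implies (i). For the converse, Theorem 1 allows us to assume that $M$ and $N$ are noncollinear triples.

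First let $\dim X=2$, and suppose that $f$ has no affine majorant. For $n\in N$ and $c\in\mathbb R$ we have

$$\emptyset\ne\{f-n>c\}\subset\{g-n>c\}.$$

Since $M-n$ is noncollinear, Proposition 7 shows that these sets lie in no wedge. By Lemma 8 there is $v_n\ne0$ such that

$$g_*(x+tv_n)=g_*(x)+t\,n(v_n)\qquad\text{for all }x,t.$$

If all the $v_n$ were parallel to one vector $v$, then $n(v)$ would be constant on $N$, and $N$ would be collinear. So $g_*$ has two independent axes and is affine. Lemma 9, applied to $-g\le-g_*$, shows that $g$ is affine. This contradicts the assumption on $f$.

Thus $f$ has an affine majorant, and it is affine by Lemma 9. The same lemma, applied to $-g\le-f$, shows that $g-f$ is constant.

For general $X$, take $Y$ and a basis $(v_i)$ from Lemma 4, with $P=M\cup N$. On every plane parallel to two basis vectors, $f$ is affine and $g-f$ is constant. The slope of $f$ along $v_i$ is consequently unchanged by translation along any $v_j$. So each $v_i$ is an axis of $f|_Y$, and the conclusion holds on $Y$. Since $Y$ can contain any given finite set, it holds on $X$. □

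**Corollary 11.** *Every function $f:X\to\mathbb R$ which is both $M$-convex and $M$-concave is affine if and only if $M$ is not thin.*

*Proof.* Use Theorem 10 with $N=-M$ and $g=f$, and Example 3 for the converse. □

## 3. CYLINDRICAL M-CONVEX FUNCTIONS

In this section thin sets are allowed and all functions are continuous. We call $f:X\to\mathbb R$ *cylindrical* if

$$f=p+\varphi\circ\xi\qquad\text{with }p,\xi\in X^*,\quad\varphi:\mathbb R\to\mathbb R .$$

Equivalently, the closed subspace of its axes has codimension at most one. The function in Example 3 is cylindrical. We shall find all pairs $(M,N)$ which admit other examples.

**Lemma 12.** *A continuous function whose restriction to every affine plane is cylindrical is itself cylindrical.*

*Proof.* We may assume, after a translation, that $\varphi(t)=f(te)$ is not affine for some $e$. Let $Y$ be a complement of $\mathbb Re$.

For $0\ne y\in Y$, the restriction of $f$ to $\operatorname{span}\{e,y\}$ has exactly one direction of axes, and this direction is not $e$. So there is a unique pair $\theta(y)=(\xi(y),p(y))\in\mathbb R^2$ such that

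$$f(te+sy)=\varphi(t+s\xi(y))+sp(y)\qquad\text{for all }s,t.$$

Put $\theta(0)=0$. The map $\theta$ is homogeneous. It is also continuous on each line of $Y$ which misses the origin, because a limit of unit axes is an axis on the limiting plane.

Let $y,y'\in Y$ with $y'\ne0$. On the plane $y+\operatorname{span}\{e,y'\}$, the function $f$ is cylindrical and is not affine along $e$. Hence, for some $\theta'=(\xi',p')$,

$$f(te+y+sy')=\varphi(t+\xi(y)+s\xi')+p(y)+sp'.$$

It follows that $\theta(y+sy')-\theta(y)-s\theta'$ belongs to the closed group

$$G=\{(a,b)\in\mathbb R^2\mid\varphi(\cdot+a)+b=\varphi\}.$$

Since $\varphi$ is not affine, $G$ contains no line and is therefore discrete. By continuity in $s$, the difference is zero. Thus $\theta$ is affine on every line, hence linear, and the vectors $y-\xi(y)e$ form a hyperplane of axes of $f$. □

**Lemma 13.** *Let $\dim X=2$, let $m_1,m_2$ be linearly independent, and define $w$ by $m_1(w)=m_2(w)=1$. Suppose that $f\in\mathcal C(\{m_1,m_2\})$ is continuous, quasiconcave and not cylindrical. Then:*

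(i) *$f(x+tw)\le f(x)+t$ for all $x$ and all $t\ge0$;*

(ii) *no vector $v$ satisfies $f(x+tv)\ge f(x)+t$ for all $x$ and all $t\ge0$.*

*Proof.* By Lemma 8, some nonempty $W_{c_0}$ lies in a wedge. By Proposition 7, all the open convex sets $K_c=W_c-cw$ are nonempty. Their support functions are

$$\rho(c,\nu)=\sigma(c,\nu)-c\,\nu(w).$$

Every $\nu\ne0$ is independent of $m_1$ or of $m_2$, so $\rho(\cdot,\nu)$ is convex by Lemma 5. Let $B_c$ be the interior of the domain of $\rho(c,\cdot)$. It is nonempty for $c\ge c_0$.

We use the following criterion:

$$\text{if }B_c\neq\emptyset\text{ and }\rho(c',\cdot)\le\rho(c,\cdot)\text{ on a dense subset of }B_c,\text{ then }K_{c'}\subset K_c.\tag{2}$$

Indeed, $\rho(c',\cdot)$ is lower semicontinuous, while $\rho(c,\cdot)$ is continuous on $B_c$ and along segments in its domain. The inequality therefore extends to all of $X^*$.

(i) Let $c\ge c_0$, and let $\nu\in B_c$ be independent of each $m_i$. As in Proposition 7, Lemma 6 applies with $J=(c,\infty)$. It gives $\rho(c',\nu)=o(c')$ as $c'\to+\infty$, so $\rho(\cdot,\nu)$ is nonincreasing on $[c,\infty)$. By (2), the sets $K_c$ decrease for $c\ge c_0$.

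Now take any $c$ and $\nu$ with $\rho(c,\nu)<\infty$. The function $\rho(\cdot,\nu)$ is finite and convex on $[c,\infty)$, and it is eventually nonincreasing. Hence it is nonincreasing on that whole half-line. Thus $K_{c+t}\subset K_c$ for all $c$ and all $t\ge0$. This says that $f(x+tw)>c+t$ implies $f(x)>c$, which is (i).

(ii) If such a vector $v$ exists, then

$$W_c+(c'-c)v\subset W_{c'}\subset W_c\qquad\text{for }c<c'.$$

So $B_c=B$ does not depend on $c$, and $\sigma(\cdot,\nu)$ is Lipschitz for $\nu\in B$. Lemma 6 with $J=(-\infty,0)$ gives $\rho(c,\nu)=o(|c|)$ as $c\to-\infty$, for $\nu$ in a dense subset of $B$. For these $\nu$ the convex function $\rho(\cdot,\nu)$ is nondecreasing. By (2) and part (i), $K_c$ does not depend on $c$. Then $w$ is an axis of $f$, a contradiction. □

**Proposition 14.** *Let $\dim X=2$, and let $m_1,m_2,n_1,n_2$ be distinct points of $X^*$, no three of them collinear. Every continuous $f\in\mathcal C(\{m_1,m_2\})\cap\mathcal C^-(\{n_1,n_2\})$ on $X$ is cylindrical.*

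*Proof.* Suppose that $f$ is not cylindrical. Put

$$q_1=n_1-m_1,\qquad q_2=n_2-m_1,\qquad q_3=m_2-m_1 .$$

Let $R$ be the set of vectors $e$ such that $t\mapsto(f-m_1)(x+te)$ is nondecreasing for every $x$. We first show that

$$q_i(e)\ge0\qquad\text{for }e\in R,\ i=1,2,3.\tag{3}$$

Otherwise, rescale $e$ so that $q_i(e)=-1$. With $p=m_1+q_i$ we get

$$(f-p)(x+te)\ge(f-p)(x)+t\qquad\text{for }t\ge0 .$$

If $p=n_j$, this contradicts Lemma 13(ii) for $f-n_j$. If $p=m_2$, it contradicts the same statement, with $v=-e$, for the quasiconcave function $m_2-f\in\mathcal C(\{m_2-n_1,m_2-n_2\})$.

Next we show that each $\ker q_i$ contains a nonzero vector $e_i\in R$. For $i=3$, apply Lemma 13(i) to $f-n_1$ and take $e_3=-w$.

For $i=1,2$, let $e$ span $\ker q_i$. On each line parallel to $e$, the function $f-n_i$ differs from $f-m_1$ by a constant. There it is quasiconvex and quasiconcave, hence monotone. Each nonempty open convex set $\{f-n_i>c\}$ therefore has $e$ or $-e$ as a recession direction. The recession cones of these sets are nested, so one sign serves for all $c$. This gives $e_i$.

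The $q_i$ are pairwise independent. They satisfy a relation $\lambda_1q_1+\lambda_2q_2+\lambda_3q_3=0$ with nonzero coefficients, two of which, $\lambda_i$ and $\lambda_j$, have the same sign. If $k$ is the third index, (3) and independence give $q_i(e_k)>0$ and $q_j(e_k)>0$. Evaluating the relation at $e_k$ gives a contradiction. □

Call the pair $(M,N)$ *exceptional* if one of the sets is a single point and the other is a non-dense subset of a line which misses that point.

**Example 15.** Every exceptional pair admits a continuous function in $\mathcal C(M)\cap\mathcal C^-(N)$ which is not cylindrical. We may assume that $N=\{0\}$ and

$$M\subset\{\lambda p_1+(1-\lambda)p_2\mid\lambda\notin(0,1)\},$$

where $p_1,p_2$ are linearly independent. Write $a_+=\max\{a,0\}$, and let $f(x)$ be the unique solution $z$ of

$$z-(p_1(x)-z)_+\,(p_2(x)-z)_+=0 .$$

The left side is jointly continuous and increases strictly in $z$ from $-\infty$ to $+\infty$. So $f$ is well defined and continuous, and

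$$f(x)\le z\iff(p_1(x)-z)_+\,(p_2(x)-z)_+\le z.\tag{4}$$

By (4), the set $\{f>c\}$ is $X$ for $c<0$ and is convex for $c\ge0$. Thus $f$ is quasiconcave.

Let $m=\lambda p_1+(1-\lambda)p_2\in M$ and $r=p_1-p_2$. By (4),

$$\{f-m\le c\}=\{((1-\lambda)r-c)_+\,(-\lambda r-c)_+\le m+c\}.$$

The two factors are nonnegative convex functions of $r$, monotone in the same sense. Their product is convex, so this set is convex.

Finally, consider a plane on which $p_1,p_2$ are coordinates. There $f$ is positive in the open positive quadrant and zero elsewhere. It is affine on no line through $(1,1)$, so it is not cylindrical. □

**Theorem 16.** *Every continuous $f\in\mathcal C(M)\cap\mathcal C^-(N)$ on $X$ is cylindrical if and only if $(M,N)$ is not exceptional.*

*Proof.* Necessity is Example 15. Let $(M,N)$ be nonexceptional. After possibly replacing $f$ by $-f$, we can reduce to one of two cases:

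(a) $N=\{n\}$, and $M$ is a finite set lying on no line which misses $n$;

(b) $M$ and $N$ have two points each, the four points are distinct, and no three are collinear.

Indeed, if $M$ is a dense subset of a line, then $f$ is convex and we may take $M=N=\{n\}$, which is case (a). The same applies to $N$. Suppose that neither set is dense in a line and that no subsets give (a), in either order. Then each set lies on a line missing any prescribed point of the other. As the pair is not exceptional, neither set is a singleton, and two points from each give (b).

Both cases are preserved by restriction to a generic plane. On any translate of such a plane, $f$ is cylindrical. In case (a) this follows from Proposition 7 and Lemma 8, applied to $f-n$. In case (b) it is Proposition 14.

By Lemma 4, every affine plane is a limit of translates of generic planes inside a finite-dimensional subspace. A limit of unit axes is an axis, so $f$ is cylindrical on every affine plane. Lemma 12 completes the proof. □

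**Corollary 17.** *There is a continuous noncylindrical function on $X$ which is both $M$-convex and $M$-concave if and only if $M$ consists of a single nonzero functional.*

*Proof.* These are exactly the sets for which $(M,-M)$ is exceptional. □

## 4. DIFFERENTIABILITY ON OPEN CONVEX SETS

Now $X=X^*=\mathbb R^d$ with the Euclidean norm, $d\ge2$, and $D\subset X$ is nonempty, open and convex. We denote by $B_r$ the open ball of radius $r$ about the origin. No continuity or measurability is assumed in the first result.

**Proposition 18.** *If $M$ is noncollinear and $N$ is nonempty, every $f\in\mathcal C(M)\cap\mathcal C^-(N)$ on $D$ is locally Lipschitz.*

*Proof.* Fix $n\in N$. Quasiconvexity and quasiconcavity bound $f$ above and below on every simplex in $D$, so $f$ is locally bounded. By (1), $f_*$ belongs to the same classes as $f$.

If $f_*$ is continuous, then $f=f_*$. To see this, let $m\in M$ and $(f_*-m)(x)<c$. Then $x$ is interior to the closure of the convex set $\{f-m<c\}$, and so belongs to that set. We may therefore assume that $f$ is lower semicontinuous.

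Suppose that $f$ is not Lipschitz on $a_0+B_r$, where $a_0+\overline{B_{2r}}\subset D$. We produce large subgradients in the usual way (compare [5]). For every large $k$, choose $a,b\in a_0+B_r$ with $f(a)-f(b)>k|a-b|$. Let $x_k$ minimize $f+k|\cdot-a|$ on $a_0+\overline{B_{2r}}$. Then $x_k\ne a$, and $x_k$ is an interior point once $kr$ exceeds the oscillation of $f$ on this ball. With $\xi_k=(a-x_k)/|a-x_k|$ we obtain

$$f(x_k+v)\ge f(x_k)+k\,\xi_k(v)-o(|v|)\qquad(v\to0).\tag{5}$$

Passing to a subsequence and translating, we may assume that $x_k\to0\in D$, $f(x_k)\to0$ and $\xi_k\to\xi$.

Let $y\in D$ and $m\in M$. If $\xi(y)>0$ and $k$ is large, (5) shows that $f-m$ exceeds its value at $x_k$ at nearby points of the segment from $x_k$ to $y$. Quasiconvexity gives $(f-m)(y)\ge(f-m)(x_k)$.

If $\xi(y)<0$ and $k$ is large, $f-n$ exceeds its value at $x_k$ at the points $x_k+t(x_k-y)$ with small $t>0$. Quasiconcavity gives $(f-n)(y)\le(f-n)(x_k)$. In the limit,

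$$f\ge m\ \text{ on }D\cap\{\xi>0\},\qquad f\le n\ \text{ on }D\cap\{\xi<0\}.\tag{6}$$

Choose $m_0\in M$ with $m_0-n\notin\mathbb R\xi$. The set

$$U=\{x\in D\cap\ker\xi\mid m_0(x)>n(x)\}$$

is nonempty and open in $\ker\xi$. For $x\in U$, let $f^+(x)$ be the lower limit of $f(y)$ as $y\to x$ with $\xi(y)>0$. This number is finite.

Take $x\in U$, $m\in M$ and $y\in D$ with $\xi(y)>0$, and put $y_t=x+t(y-x)$. By (6), applied with $m_0$, we have $(f-m)(y_{-t})<(f-m)(y_t)$ for small $t>0$. Quasiconvexity then forces $(f-m)(y_t)\le(f-m)(y)$. Hence

$$f^+(x)-m(x)\le f(y)-m(y).$$

Letting $y$ approach any other point of $U$, we see that $f^+-m$ is constant on $U$. This holds for every $m\in M$, so $m-m_0$ vanishes on $\ker\xi$. Thus $M\subset m_0+\mathbb R\xi$, a contradiction. □

The next lemma is a local form of Lemma 9.

**Lemma 19.** *For linearly independent $a_1,a_2$ there are $C,\delta_0>0$ with the following property. Let $u$ be Lipschitz on $B_2$, with $|u|\le\delta$ for some $0<\delta\le\delta_0$. Suppose that $u\in\mathcal C(\{a_1',a_2'\})$, where $|a_i'-a_i|\le\delta_0$. Then $|\nabla u|\le C\delta$ at every point of differentiability in $B_1$.*

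*Proof.* Let $x$ be such a point. If $|v|\le1$ and $a_i'(v)=2\delta$, then $(u-a_i')(x+v)\le(u-a_i')(x)$. By quasiconvexity the same bound holds along the segment, so $\nabla u(x)\cdot v\le2\delta$.

Given any $v$, let $v_1$ be the solution of least norm of

$$a_1'(v_1)=2\delta,\qquad a_2'(v-v_1)=2\delta .$$

If $\rho$ and $\delta_0$ are small in terms of $a_1,a_2$, then $|v|\le\rho$ implies $|v_1|\le1$ and $|v-v_1|\le1$. Hence $\nabla u(x)\cdot v\le4\delta$, and we can take $C=4/\rho$. □

**Lemma 20.** *Let $(a_1,a_2)$ and $(b_1,b_2)$ be linearly independent pairs. Suppose that a Lipschitz function $h$ on $\mathbb R^d$ is convex on every line parallel to $\ker a_1$ or $\ker a_2$, and concave on every line parallel to $\ker b_1$ or $\ker b_2$. Then $h$ is affine.*

*Proof.* The function $\bar h(x)=\limsup_{R\to\infty}h(Rx)/R$ is Lipschitz, positively homogeneous, and convex on lines parallel to either $\ker a_i$. Write a vector $v$ as $v_1+v_2$ with $v_i\in\ker a_i$, and put $\psi(s,t)=\bar h(sv_1+tv_2)$.

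This function is separately convex and positively homogeneous, and so it is convex. The fact is known (see [7]) and has a short proof. On $\{s>0\}$, the function $\psi(s,t)=s\psi(1,t/s)$ is the perspective of a convex function. The same applies on the other three coordinate half-planes. So $\psi$ is convex on every line missing the origin and, by continuity, on every line. In particular,

$$\bar h(v)+\bar h(-v)\ge0.\tag{7}$$

For $v\in\ker b_1\cup\ker b_2$, the concave function $t\mapsto h(x+tv)$ has asymptotic slopes $-\bar h(-v)$ at $-\infty$ and $\bar h(v)$ at $+\infty$. By (7) it is affine, with a slope independent of $x$. These vectors $v$ are therefore axes, and they span $\mathbb R^d$. □

We now use a compactness and iteration scheme familiar from elliptic equations (see [4]).

**Lemma 21.** *Let $\mathcal K$ be a compact set of sextuples $(a_1,a_2,a_3,b_1,b_2,b_3)$ in which both triples have rank at least two. There is an integer $k\ge2$ with the following property. Suppose that $u\in C^1(B_k)$ belongs to $\mathcal C(\{a_1,a_2,a_3\})\cap\mathcal C^-(\{b_1,b_2,b_3\})$ for a sextuple in $\mathcal K$, and that*

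$$\nabla u(0)=0,\qquad\sup_{B_k}|\nabla u|\le\varepsilon\le1/k .$$

*Then $\sup_{B_1}|\nabla u|\le\varepsilon/2$.*

*Proof.* Otherwise, for each $k$ there is a counterexample $u_k$, with a number $\varepsilon_k>0$ and a sextuple $(a_i^k,b_i^k)$. Assume that $u_k(0)=0$. Along a subsequence, $h_k=u_k/\varepsilon_k$ converges locally uniformly to a Lipschitz function $h$ on $\mathbb R^d$, and the sextuples converge to some $(a_i,b_i)\in\mathcal K$. We may suppose that $a_1,a_2$ are independent, and likewise $b_1,b_2$.

Let $i\in\{1,2\}$ and $a_i(x-y)=0$. The functions $\phi_k=u_k-a_i^k$ converge locally uniformly to $-a_i\neq 0$. By the intermediate value theorem there are $y_k\to y$ with $\phi_k(y_k)=\phi_k(x)$. Quasiconvexity gives

$$\phi_k(\lambda x+(1-\lambda)y_k)\le\lambda\phi_k(x)+(1-\lambda)\phi_k(y_k),\qquad0\le\lambda\le1 .$$

The linear terms cancel. Dividing by $\varepsilon_k$ and passing to the limit, we find that $h$ is convex on lines parallel to $\ker a_i$. In the same way it is concave on lines parallel to $\ker b_i$. By Lemma 20, $h$ is a linear functional $q$.

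Apply Lemma 19 to $u_k-\varepsilon_kq$, with $a_i'=a_i^k-\varepsilon_kq$ and $\delta=o(\varepsilon_k)$. It gives $\nabla h_k\to q$ uniformly on $B_1$. Since $\nabla h_k(0)=0$, we have $q=0$. This contradicts $\sup_{B_1}|\nabla h_k|>1/2$. □

**Theorem 22.** *Suppose that neither of the sets $M,N\subset\mathbb R^d$ is thin. There is $\alpha=\alpha(M,N)>0$ such that every real function in $\mathcal C(M)\cap\mathcal C^-(N)$ on any open convex set $D\subset\mathbb R^d$ belongs to $C^{1,\alpha}_{\rm loc}(D)$. If one of the sets is thin, even differentiability can fail.*

*Proof.* The last assertion is Example 3. For the first, Theorem 1 lets us assume that $M=\{m_1,m_2,m_3\}$ and $N=\{n_1,n_2,n_3\}$ are noncollinear triples. Let $f$ belong to both classes. It is locally Lipschitz by Proposition 18.

Fix $x\in D$. The functions $y\mapsto(f(x+ry)-f(x))/r$ belong to the same classes. Along some sequence $r_j\to0$ they converge locally uniformly on $\mathbb R^d$, and by Theorem 10 the limit is a linear functional $p$. The set $M-p$ contains two independent vectors. Lemma 19 and Rademacher's theorem show that the Lipschitz constant of $f-p$ on $x+B_{r_j}$ tends to zero. As $x$ is arbitrary, $f\in C^1(D)$.

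We next normalize the perturbations, so that the exponent will not depend on the size of $\nabla f$. For $p\in\mathbb R^d$, let $T_p$ be the symmetric linear map which is the identity on $p^\perp$ and sends $p$ to $p/(1+|p|)$. Let $\mathcal K$ be the closure of the set of sextuples

$$a_i=T_p(m_i-p),\qquad b_i=T_p(n_i-p),\qquad p\in\mathbb R^d.\tag{8}$$

This set is bounded, and the sextuples depend continuously on $p$. For each $p$ both triples are noncollinear, so they have rank at least two. If $|p|\to\infty$ and $p/|p|\to\xi$, then $a_i\to\pi m_i-\xi$, where $\pi$ is the orthogonal projection onto $\xi^\perp$. Two of the $\pi m_i$ differ, so the limit triple also has rank at least two. The same holds for the $b_i$. Let $k$ be given by Lemma 21, and put $\alpha=\log2/\log k$.

Let $K\subset D$ be compact. Choose $r>0$ so that, for every $x\in K$, the ball $x+B_r$ lies in $D$ and $|\nabla f-\nabla f(x)|\le1/k$ on it. For $x\in K$ and $p=\nabla f(x)$, consider

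$$u(y)=f(x+T_py)-p\cdot T_py,\qquad y\in B_r .$$

This function belongs to the classes determined by (8). Since $\|T_p\|\le1$, it satisfies $|\nabla u|\le1/k$, and $\nabla u(0)=0$.

Rescaling and applying Lemma 21 repeatedly gives $|\nabla u|\le2^{-j}/k$ on $B_{rk^{-j}}$ for every $j\ge0$. Hence $|\nabla u(y)|\le(|y|/r)^\alpha$. The norms $\|T_p^{-1}\|=1+|p|$ are bounded for $x\in K$. We conclude that

$$|\nabla f(x')-\nabla f(x)|\le C|x'-x|^\alpha$$

for $x\in K$ and $|x'-x|$ sufficiently small, uniformly in $x$. □

The final example shows that these functions need not be affine on a bounded domain, and that $\alpha$ must depend on the sets, even when $N=-M$.

**Example 23.** Let $1<\beta<2$, and choose $0<\delta<1$ with $\delta^{\beta/2}<\beta-1$. The function

$$u(s,t)=(s^2+\delta t^2)^{\beta/2}-(\delta s^2+t^2)^{\beta/2}$$

is $C^1$, homogeneous of degree $\beta$, and smooth off the origin. On the unit circle,

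$$u_{ss}\ge\beta(\beta-1)-\beta\delta^{\beta/2}>0,$$

and by symmetry $u_{tt}<0$ there. Thus there is $\eta>0$ such that $u$ is convex on all lines with unit direction $v$ satisfying $|v_2|\le\eta$, and concave on those with $|v_1|\le\eta$.

Let $D$ be a disc about the origin on which $|\nabla u|<\eta/2$, and let $e_1,e_2$ be the standard basis. If $|m-e_2|<\eta/2$, then $u-m$ is convex or monotone on each segment in $D$, so it is quasiconvex. Similarly, $u-n$ is quasiconcave for $|n-e_1|<\eta/2$.

Let $M$ be the open disc with center $(e_2-e_1)/2$ and radius $\eta/2$. Then $f(s,t)=u(s,t)-(s+t)/2$ is both $M$-convex and $M$-concave on $D$. Since $u(s,0)=(1-\delta^{\beta/2})|s|^\beta$, it is not of class $C^{1,\alpha}$ near the origin for any $\alpha>\beta-1$. □
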